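\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,tcolorbox}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtcolorbox{highlight}{colback=blue!5,colframe=blue!40}
\newtcolorbox{question}[1]{colback=green!5,colframe=green!50!black,title=Open Question #1}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\MI}{\mathrm{MI}}
\newcommand{\C}{\mathcal C}
\newcommand{\Z}{\mathcal Z}
\newcommand{\F}{\mathcal F}
\newcommand{\I}{\mathcal I}
\newcommand{\cost}{\operatorname{cost}}

\title{Chernoff Bounds Are Complete:\\ Certifying Generalization in the Interpolation Regime}
\author{Claude}
\date{Autonomous unpublished manuscript}

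\begin{document}
\maketitle

\begin{abstract}
This paper shows that Chernoff bounds for individual losses account for every uniform generalization bound, with leading constant arbitrarily close to one. Suppose that $L(\theta)\le\hat L(\theta)+\C(\theta)$ holds for all models, with high probability over $n$ samples, where $\C\ge L/n$. We prove that the same bound, with $\C$ replaced by $(1+\epsilon)\C$, is a deterministic consequence of one PAC-Bayes-Chernoff inequality on $\epsilon^{-O(1)}n$ samples. The data distribution is arbitrary, the model class may be infinite, and the nonnegative loss needs only a finite mean. Earlier converse theorems concern two-sided deviations or positive processes, and lose a constant factor that makes them vacuous for interpolation. It follows that the sample size at which all near-interpolators generalize agrees, up to a factor independent of the class and the distribution, with the sample size at which a Chernoff bound proves it. The slack $\epsilon$ is necessary, and so is a polynomial dependence on it.
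\end{abstract}

\section{Introduction}

An over-parameterized class contains many \emph{interpolators}, models whose training loss vanishes. To explain when they can be trusted, learning theory proves inequalities of the form
\begin{equation}\label{eq:bound}
L(\theta)\le\hat L(D,\theta)+\C(\theta)\qquad\text{for all }\theta\in\Theta,
\end{equation}
valid with high probability over a sample $D$ of size $n$. Here $L$ and $\hat L$ are the expected and empirical losses. If the complexity term $\C$ may depend on the data distribution, this format includes VC, Rademacher, relative-deviation and small-ball bounds.

Motivated by the negative results of Nagarajan and Kolter (2019) and Gastpar et al.\ (2024), Masegosa and Ortega (2025) asked for tight distribution-dependent bounds. They proposed that the Cram\'er--Chernoff \emph{rate function} $\I_\theta$ governs the generalization of interpolators. Their PAC-Chernoff bound for a finite class is \eqref{eq:bound} with
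\[
\C(\theta)=\I_\theta^{-1}\big(\tfrac1n\ln\tfrac{|\Theta|}{\delta}\big),
\]
and they showed that it is tight for interpolators. In large classes, however, this tightness comes from saturation. For the $0$--$1$ loss, the complexity term equals $L(\theta)$ as soon as $\ln|\Theta|\ge n\ln\frac1{1-L(\theta)}$, and the bound then says only that $\hat L\ge0$. It remains to decide whether rate functions can \emph{prove} that interpolators generalize whenever they do.

The theory of empirical processes contains converse theorems in this spirit (Talagrand, 2021; Bednorz and Martynek, 2022; Park and Pham, 2024), but two features of interpolation put it beyond their reach. First, the constant matters. The choice $\C=L$ is always valid and says nothing, whereas $\C=0.9L$ on the bad models says that none of them interpolates. Losing even a factor $2$ erases the difference. Second, \eqref{eq:bound} is one-sided. It can hold when deviations in the other direction are arbitrarily large, as happens with heavy tails (Mendelson, 2015), so symmetrization cannot be reversed.

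\subsection{Our Contribution}

Theorem~\ref{thm:main} overcomes both obstacles. By whatever method \eqref{eq:bound} was obtained, there is a prior over auxiliary losses whose Chernoff bounds imply it, with the factor $1+\epsilon$, on $\epsilon^{-O(1)}$ times as many samples. No parameter count, dimension or moment of the loss enters this comparison.

\begin{highlight}
Every valid uniform generalization bound follows from Chernoff bounds, up to $1+\epsilon$ in its value and $\mathrm{poly}(1/\epsilon)$ in the sample size.
\end{highlight}

Theorem~\ref{thm:rate} gives a version for all confidence levels, in terms of a rate function of the whole class. Corollary~\ref{cor:interp} characterizes the sample size at which all near-interpolators generalize. Proposition~\ref{prop:union} shows that, for finite-precision data, the certificate can be a plain union bound, as in the original PAC-Chernoff inequality. All proofs are in the appendix.

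\section{Preliminaries}

Let $\nu$ be a distribution on a measurable space $\Z$ of examples. For $D=(z_1,\dots,z_n)$, write $L(\theta)=\E_\nu\ell(z,\theta)$ and $\hat L(D,\theta)=\frac1n\sum_i\ell(z_i,\theta)$.

\begin{assumption}
The class $\Theta$ is finite or countable. Each loss $\ell(\cdot,\theta)$ is measurable and nonnegative, with $L(\theta)<\infty$. The complexity term $\C$ is positive.
\end{assumption}

Countability only avoids questions of measurability. Throughout, $\delta\in(0,1)$ and $\kappa=\ln(e/\delta)$. The letter $A$ denotes a universal constant, which may differ between statements.

\section{The Rate Function and Its Certificates}

The cumulant function and the inverse rate function of a model are
\[
J_\theta(\lambda)=\ln\E_\nu e^{\lambda(L(\theta)-\ell(z,\theta))},\qquad
\I_\theta^{-1}(s)=\inf_{\lambda>0}\frac{J_\theta(\lambda)+s}{\lambda}.
\]
Covering and chaining arguments apply Chernoff's bound to functions outside the original class, and we allow the same freedom. An \emph{auxiliary model} $w$ is any measurable loss $\ell(\cdot,w)\ge0$ with finitely many values.

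Let $\pi$ be a prior on countably many auxiliary models. The PAC-Bayes-Chernoff inequality for a dataset $D$ of size $N$ states that, for all finitely supported posteriors $\rho$,
\begin{equation}\label{eq:pb}
\E_\rho L(w)\le\E_\rho\hat L(D,w)+\E_\rho J_w(1)+\frac{\KL(\rho\|\pi)+\ln(1/\delta)}N .
\end{equation}
This is the fixed-$\lambda$ form of Zhang (2006) and Catoni (2007); see Casado et al.\ (2024) for a version uniform in $\lambda$. We take $\lambda=1$ because losses can be rescaled. The function $q_w=e^{L(w)-\ell(\cdot,w)-J_w(1)}$ is a probability density with respect to $\nu$. Optimizing over $\rho$ shows that \eqref{eq:pb} is equivalent to
\begin{equation}\label{eq:mix}
\sum_w\pi(w)\prod_{i\le N}q_w(z_i)\le\frac1\delta ,
\end{equation}
which has probability at least $1-\delta$ by Markov's inequality.

\begin{definition}[Certificate]
A statement about datasets is \emph{certified at $(N,\delta)$} if there is a prior $\pi$ such that every $D\in\Z^N$ satisfying \eqref{eq:pb} satisfies the statement.
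\end{definition}

The prior may depend on $\nu$, but not on $D$. The implication is deterministic, so probability enters only through the cumulants of single losses. A certified statement holds with probability at least $1-\delta$. The converse is false in general (Proposition~\ref{prop:lower}).

\begin{definition}[Rate Function of a Class]
Let $\Gamma(D)=\sup_\theta\,(L(\theta)-\hat L(D,\theta))/\C(\theta)$, and set
\[
J_n(\lambda)=\frac1n\ln\E_{D\sim\nu^n}e^{\lambda n\Gamma(D)},\qquad
\I_n^{-1}(s)=\inf_{\lambda>0}\frac{J_n(\lambda)+s}\lambda .
\]
\end{definition}

Thus \eqref{eq:bound} is the statement $\Gamma\le1$. For one model and $\C=1$ we recover $\I_\theta^{-1}$. If $J_n(\lambda)$ is finite for some $\lambda>0$, then $\I_n^{-1}(s)$ decreases, as $s\downarrow0$, to the true expected worst-case gap $\E\Gamma$.

\section{Rate Functions Certify Every Uniform Bound}

\subsection{Completeness with Leading Constant One}

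\begin{question}{1}
Can a uniform generalization bound be true for a reason that Chernoff bounds do not see?
\end{question}

\begin{theorem}[Completeness]\label{thm:main}
Let $\epsilon\in(0,1/2]$ and suppose that $\C(\theta)\ge L(\theta)/n$ for all $\theta$. If \eqref{eq:bound} holds with probability at least $1-\epsilon/1000$ over $D\sim\nu^n$, then the statement
\[
L(\theta)\le\hat L(D,\theta)+(1+\epsilon)\,\C(\theta)\qquad\text{for all }\theta\in\Theta
\]
is certified at $(N,\delta)$ for every $N\ge\epsilon^{-A}\,n\ln(e/\delta)$.
\end{theorem}

The condition on $\C$ can always be met by adding $L(\theta)/n$. We deduce the theorem from the following result, which does not need that condition.

\begin{theorem}\label{thm:rate}
Let $\epsilon\in(0,1/2]$ and $K=\epsilon^{-A}$. For all $n\ge1$ and $N\ge K(n+\kappa)$, the statement
\[
L(\theta)\le\hat L(D,\theta)+(1+\epsilon)\,\I_n^{-1}\Big(\frac{K\kappa}N\Big)\,\C(\theta)\qquad\text{for all }\theta\in\Theta
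\]
is certified at $(N,\delta)$.
\end{theorem}

The proof runs as follows. If no certificate exists, duality produces a random dataset $X$ that violates the statement and yet obeys every Chernoff bound. Half of $X$ can be hidden in a nearly Poisson sample $R$. We divide the size of $R$ by $6^t$, and let $b_t$ be the largest gap that the offending model can show on a second, nearly independent, Poisson sample $S$.

Suppose that shrinking once more gains little. Then on $S$ the loss is close to a surrogate built from pieces of low entropy, and this surrogate generalizes even on $X$. It also nearly bounds the loss from below on $R$, since otherwise moving points from $R$ to $S$ would increase the gap. Hence the gap on $X$ is at most $b_t+O(b_{t+1}-b_t)$, up to a confidence term. All universal constants multiply only the \emph{increment}. So $b_t$ catches up with the gap on $X$ geometrically fast, which gives the factor $1+\epsilon$ at polynomial cost.

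\subsection{The Slack Is Necessary}

\begin{proposition}\label{prop:lower}
Let $\epsilon\in(0,1/6]$. For all large $n$ there is a finite class with the $0$--$1$ loss that satisfies the hypothesis of Theorem~\ref{thm:main}, and whose conclusion is not certified at any $N\le n/(6\epsilon)$ and $\delta<1$.
\end{proposition}

Therefore $A\ge1$, and no fixed ratio $N/n$ suffices if $1+\epsilon$ is replaced by $1$. The example is the memorization of random labels.

\section{Understanding Interpolation with Chernoff Certificates}

\begin{question}{2}
Do rate functions determine how many samples are needed before all near-interpolators generalize?
\end{question}

For $a>0$ and $\gamma\in(0,1/2]$, consider the statement
\[
\text{every $\theta\in\Theta$ with $\hat L(D,\theta)\le\gamma L(\theta)$ has $L(\theta)\le a$.}
\]
It covers every exact interpolator, whichever algorithm finds it. Let $n(a,\gamma)$ be the least sample size at which it holds with probability at least $1/2$. Let $N(a,\gamma,\delta)$ be the least $N$ for which it is certified at $(N,\delta)$.

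\begin{corollary}\label{cor:interp}
For every class, loss and distribution,
\[
n(a,\gamma)\le N(a,\gamma,\tfrac12)\qquad\text{and}\qquad N(a,\gamma/4,\delta)\le\gamma^{-A}\,n(a,\gamma)\ln(e/\delta).
\]
\end{corollary}

The factor does not depend on the target error $a$, and contains no logarithm of the size of the class.

\begin{highlight}
If no Chernoff certificate excludes bad near-interpolators, then bad near-interpolators do occur, on samples smaller by a factor that depends only on the tolerance and the confidence.
\end{highlight}

\subsection{Plain PAC-Chernoff Bounds Suffice in Finite Precision}

\begin{proposition}\label{prop:union}
Let $\nu$ have full support on a finite set $\Z$, and let $\beta=\lceil N\log_2(N|\Z|)\rceil+1$. Suppose that a statement is certified at $(N,\delta/(8\beta^3))$. Then there is a finite list of auxiliary models $w$, with weights $\pi_w$ of sum at most one, such that the statement follows from the inequalities
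\[
L(w)\le\hat L(D,w)+\I_w^{-1}\big(\tfrac1N\ln\tfrac1{\pi_w\delta}\big).
\]
\end{proposition}

These are the inequalities of Masegosa and Ortega (2025), with $\pi_w$ in place of $1/|\Theta|$. In Theorem~\ref{thm:rate}, the price is an additive $O(\ln\beta)$ in $\kappa$, logarithmic in the number of bits of the dataset. So the failure of their bound in large classes is due to the choice of losses in the union.

\subsection{Dependent Data}

Since certificates are deterministic implications, they do not require independence.

\begin{corollary}\label{cor:dep}
Let $D$ be any random dataset of size $N$ such that $\E e^{N(L(w)-\hat L(D,w))}\le e^{NJ_w(1)}$ for every auxiliary model $w$. Then the statements certified in Theorems~\ref{thm:main} and~\ref{thm:rate} hold for $D$ with probability at least $1-\delta$.
\end{corollary}

\section{Related Work}

Haussler et al.\ (1996) derived distribution-dependent learning curves by weighting each model with its own probability of interpolating. Negrea et al.\ (2020) analyzed particular interpolators through surrogate predictors. Audibert and Bousquet (2007) combined PAC-Bayes with generic chaining, and Liu (2025) obtained sharp information-theoretic bounds by lifting; see also van Handel (2025).

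The closest converse results belong to Talagrand's program on explicit witnesses. For a Gaussian process, the event that the supremum exceeds a large multiple of its mean is covered by half-spaces of small total probability (Talagrand, 2021, Theorem 2.12.2). Park and Pham (2024) proved the analogue for positive empirical processes, and the decomposition of Bednorz and Martynek (2022) reduces two-sided deviations to chaining and a positive process. Each of these loses a universal constant. Pham (2024) recovers almost all the weight of a positive process, but in a denser sample, so averages still differ by a constant factor. Our theorems treat signed, one-sided deviations with the factor $1+\epsilon$. In exchange they enlarge the sample, and on general spaces they use mixtures rather than covers.

The existence of a bad interpolator is a decreasing property of the sample. For such properties, Gunby et al.\ (2021) showed that thresholds and first-moment predictions can differ polynomially. Corollary~\ref{cor:interp} shows that a tolerance $\gamma$, together with Chernoff certificates, restores agreement up to a constant.

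Our proof uses the Bernoulli theorem of Bednorz and Lata\l a (2014), in the distributional form of Liu and Zadik (2026). Lemma~\ref{lem:embed} is a Poisson version of the thinning theorem of Fang and Wang (2026), which rests on Li (2026); see Park and Talagrand (2026) for a related second-moment argument. The counting in Lemma~\ref{lem:excess} adapts the minimum fragments of Park and Pham (2024) and the truncated weights of Bednorz et al.\ (2022). The stopping rule in our chaining step follows Talagrand (2021, Chapter 9). The main new ingredient is the increment inequality of Proposition~\ref{prop:step}.

\section{Conclusions and Limitations}

The thesis that rate functions characterize generalization holds for uniform bounds, provided that Chernoff's inequality may be applied to auxiliary losses. It holds with enough precision to separate interpolation from a small positive training loss.

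\subsection{Discussion of Limitations}

The prior comes from a minimax argument and depends on $\nu$, so we give no procedure for computing it from data. The bound certified on $N$ samples is the one that was true on $n$ samples. We do not determine the best exponent $A$. Finally, the results do not cover guarantees that rely on the stability of one particular algorithm.

\appendix
\section{Theorems and Proofs}

The symbols $\lesssim$ and $O(\cdot)$ hide universal constants. We write $\nu(u)=\E_\nu u$, $H$ for entropy, $\MI$ for mutual information, and $\KL(V\|Q)$ for the divergence of the law of $V$ from $Q$. Put $\varphi_r(x)=\min(1,x^2/r^2)$, and note that $\varphi_r(x+y)\le2\varphi_r(x)+2\varphi_r(y)$.

For a finite multiset $S$, let $S(u)=\sum_{z\in S}u(z)$. Repeated points count as distinct when we form subsets. A \emph{$p$-thinning} keeps each point with probability $p$, independently of everything else. We denote by $\Pi_m$ the law of the Poisson process with intensity $m\nu$.

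\subsection{Cited Results}

\begin{description}
\item[(T1)] (Liu and Zadik, 2026, Theorem 2.1.) Let $\mu$ be a finitely supported law on $\mathbb R^d$. Let $B(\mu)$ be the maximum of $\E\langle\sigma,y\rangle$ over couplings of $y\sim\mu$ with a uniform sign vector $\sigma$. Let $\mathrm{RD}_\mu(r)$ be the infimum of $\MI(y;y')+\E\sum_i\varphi_r(y_i-y_i')$ over couplings of $y,y'\sim\mu$. Then $\int_0^\infty\mathrm{RD}_\mu(r)\,dr\lesssim B(\mu)$.

\item[(T2)] (Li and El Gamal, 2018, Theorem 1.) A pair of discrete variables $(\Xi,g)$ can be realized with $g$ a function of $\Xi$ and an independent seed $\Omega$, so that $H(g\mid\Omega)\le2\,\MI(g;\Xi)+4$.

\item[(T3)] (Last and Penrose, 2017, Chapters 4 and 18.) Let $W\sim\Pi_m$. For $\Phi\ge0$, Mecke's formula states that
\[
\E\sum_{T\subseteq W}\Phi(W,T)=\sum_{k\ge0}\frac{m^k}{k!}\int\E\Phi(W+u,u)\,d\nu^k(u).
\]
For bounded $\phi$, let $\nabla_z\phi(S)=\phi(S+z)-\phi(S)$ and $t(u)=\E\nabla_{u_1}\cdots\nabla_{u_k}\phi(W)$. Then $\operatorname{Var}\phi(W)=\sum_{k\ge1}\frac{m^k}{k!}\int t^2\,d\nu^k$.

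\item[(T4)] (Feige, 2006, Theorem 1.) If $\xi_1,\dots,\xi_j$ are independent and nonnegative with mean one, then $\P(\sum_i\xi_i<j+1)\ge1/13$.
\end{description}

\subsection{Duality for Certificates}

For $B\subseteq\Z^N$, let $\cost(B)$ be the infimum of $\sum_ja_j$ over countable families with $\sum_ja_j\prod_iq_j(z_i)\ge1$ on $B$. Here $a_j\ge0$, and each $q_j\ge0$ is a simple function with $\nu(q_j)\le1$. The cost is countably subadditive.

\begin{lemma}\label{lem:dual}
(a) If $\cost(B)<\delta$, then ``$D\notin B$'' is certified at $(N,\delta)$.
(b) For measurable $B$, $\cost(B)\le N^N\nu^N(B)$.
(c) If $\nu$ has full support on a finite set $\Z$ and $\cost(B)>e^{-\kappa}$, there is a random dataset $X\in B$ with
\begin{equation}\label{eq:typ}
\E\prod_{i\le N}q(X_i)\le e^\kappa\qquad\text{for every density }q .
\end{equation}
\end{lemma}

\begin{proof}
(a) Replace $q_j$ by $(q_j+\eta)/(\nu(q_j)+\eta)\ge q_j/(1+\eta)$. A positive simple density $q$ equals $q_w$ for the loss $\ln(\max q/q)$. Normalize the $a_j$ to a prior. For small $\eta$, \eqref{eq:mix} fails on $B$.

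(b) For a box $\prod_iB_i$, take $q=\frac1N\sum_i1_{B_i}/(\nu(B_i)+\eta)$ and let $\eta\downarrow0$. A measurable set can be covered by countably many boxes of nearly the same total measure.

(c) No convex combination of the functions $\prod_iq(z_i)$ is at least $e^\kappa$ on all of $B$. These combinations form a compact convex subset of $\mathbb R^B$, so the minimax theorem gives the law of $X$.
\end{proof}

\subsection{Three Lemmas on Random Multisets}

In this subsection and the next, $\nu$ has full support on a finite set $\Z$, and $X$ satisfies \eqref{eq:typ} with $\kappa\ge1$.

\begin{lemma}\label{lem:embed}
A $\frac12$-thinning $X^\circ$ of $X$ can be coupled with a multiset $R\supseteq X^\circ$ such that $\KL(R\|\Pi_{eN})\le\kappa$.
\end{lemma}

\begin{proof}
For $u\in\Z^k$ with $k\le N$, apply \eqref{eq:typ} to $q=1-\frac kN+\frac1N\sum_j1_{\{u_j\}}/\nu(u_j)$. Expand the product, keep the terms that use each $j$ exactly once, and use $(1-k/N)^{N-k}\ge e^{-k}$. This gives
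\begin{equation}\label{eq:spread}
\E\,\#\{(i_1,\dots,i_k)\text{ distinct}:X_{i_j}=u_j\text{ for all }j\}\le e^\kappa(eN)^k\nu^k(u).
\end{equation}

Let $\mathcal U$ be a family of multisets closed under adding points, with $\alpha=\Pi_{eN}(\mathcal U)<1$. Define $t$ as in (T3), for $\phi=1-1_{\mathcal U}$ and $m=eN$. Consider the multilinear polynomial
\[
P(x)=\sum_{I\subseteq[N]}t(X_I)\prod_{i\in I}x_i .
\]
Its value at the indicator vector of $I$ is $\E_W\phi(W+X_I)$. Let $\sigma$ be an independent uniform sign vector, and $X^\circ=\{X_i:\sigma_i=1\}$. If $X^\circ\in\mathcal U$, then $P$ vanishes at every $0$--$1$ vector that equals $1$ where $\sigma$ does. By multilinearity, $P(\sigma)=0$.

On the other hand, $\E P(\sigma)=1-\alpha$. By \eqref{eq:spread} and (T3),
\[
\E P(\sigma)^2=\E\sum_It(X_I)^2\le(1-\alpha)^2+e^\kappa\alpha(1-\alpha).
\]
Cauchy--Schwarz gives $\P(P(\sigma)\ne0)\ge(1-\alpha)/(1-\alpha+e^\kappa\alpha)\ge1-e^\kappa\alpha$. Hence $\P(X^\circ\in\mathcal U)\le e^\kappa\Pi_{eN}(\mathcal U)$, which is also true if $\alpha=1$. This is Hall's condition, so the max-flow min-cut theorem gives $R\supseteq X^\circ$ whose law is at most $e^\kappa\Pi_{eN}$.
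\end{proof}

Call a random multiset $V$ \emph{$(m,k)$-regular} if
\[
\E[V(u)-m\nu(e^u-1)]\le\MI(u;V)+k
\]
for every random function $u$ with finitely many possible values, however it is coupled with $V$.

\begin{lemma}\label{lem:reg}
If $\KL(V\|\Pi_m)\le k$, then $V$ is $(m,k)$-regular. A $p$-thinning of $X$ is $(pN,\kappa)$-regular. If $V$ is $(m,k)$-regular and $\iota=\MI(u;V)+k$, then
\begin{align}
|\E[V(u)-m\nu(u)]|&\le m\E\nu(u^2)+\iota&&\text{when }|u|\le1,\label{eq:R1}\\
\tfrac m2\E\nu(u)-\iota\le\E V(u)&\le2m\E\nu(u)+\iota&&\text{when }0\le u\le1.\label{eq:R2}
\end{align}
\end{lemma}

\begin{proof}
For fixed $u$, we have $\ln\E e^{W(u)}=m\nu(e^u-1)$ when $W\sim\Pi_m$. For a $p$-thinning $V$ of $X$, \eqref{eq:typ} gives
\[
\E e^{V(u)}\le e^\kappa(1+p\nu(e^u-1))^N\le e^{\kappa+pN\nu(e^u-1)}.
\]
Now apply the Donsker--Varadhan inequality conditionally on $u$. The reference law is $\Pi_m$ in the first case and the law of $V$ in the second. For \eqref{eq:R1} and \eqref{eq:R2}, apply the definition to $\pm u$, using $e^x-1\le x+x^2$ on $[-1,1]$ and $1-e^{-x}\ge x/2$ on $[0,1]$.
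\end{proof}

The last lemma says that the favorable points of a second sample can be absorbed into the first. We write $h=h^+-h^-$.

\begin{lemma}\label{lem:excess}
Let $(h_i)$ be a finite family of functions, and let $h=h_\xi$ for a random index $\xi$. Let $(W,V)$ be coupled with $\xi$, with $k=\KL((W,V)\|\Pi_m\otimes\Pi_{m/4})<\infty$. For every $s>0$,
\[
\E[W(h-h^-)+V(h^+)]-sk\le\sup_{W'}\big\{2\E W'(h)-s\KL(W'\|\Pi_m)\big\},
\]
where $W'$ ranges over all random multisets coupled with $\xi$.
\end{lemma}

\begin{proof}
We first show that, when $(W,V)\sim\Pi_m\otimes\Pi_{m/4}$ and the $a_i$ are real numbers,
\begin{equation}\label{eq:exp}
\E\max_ie^{W(h_i-h_i^-)+V(h_i^+)+a_i}\le\E\max_ie^{2W(h_i)+a_i}.
\end{equation}
For $r\ge0$, put $\psi_r(x)=x+\min(x,r)$ and
\[
F_r(S)=\max_i\big[S(\psi_r(h_i))+a_i\big],\qquad G_r=\max_i\big[W(\psi_r(h_i))+V((h_i-r)^+)+a_i\big].
\]
The two sides of \eqref{eq:exp} are $\E e^{G_r}$ at $r=0$ and at large $r$. The map $r\mapsto G_r$ is piecewise linear with slopes bounded by $|W|+|V|$. So it suffices to prove $\E[e^{G_r}\partial_rG_r]\ge0$ for almost every $r$.

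Fix $r$ that is not a value of any $h_i$. For each multiset $S$, fix a maximizer $i(S)$ in $F_r(S)$, and let $c(S)$ count the points of $S$ where $h_{i(S)}>r$. Since $(x-r)^+=(\psi_r(x)-2r)^+$,
\[
G_r=\max_{T\subseteq V}\big[F_r(W+T)-2r|T|\big].
\]
For an optimal $T$, the index $i(W+T)$ is optimal in $G_r$, and $T$ consists of the points of $V$ where $h_{i(W+T)}>r$. Hence $\partial_rG_r=c(W+T)-2|T|$ wherever the derivative exists. Put
\[
\Phi(S,T)=e^{F_r(S)}\,4^{|T|}\,2^{-c(S)}\,1\{h_{i(S)}>r\text{ on }T\}.
\]
Applying Mecke's formula to $V$ and then to $W$, we get
\[
\E\big[e^{G_r}2^{-\partial_rG_r}\big]\le\E\sum_{T\subseteq V}\Phi(W+T,T)=\E\sum_{T\subseteq W}4^{-|T|}\Phi(W,T)=\E e^{F_r(W)}\le\E e^{G_r}.
\]
As $2^{-x}\ge1-x\ln2$, this proves \eqref{eq:exp}.

The supremum in the lemma is a finite concave function $\Psi(Q)$ of the law $Q$ of $\xi$. After discarding indices of probability zero, $\Psi$ has a supergradient at $Q$. So there are numbers $a_i$ such that $Q$ maximizes $\Psi(Q')+\E_{Q'}a_\xi$. By the Donsker--Varadhan formula,
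\[
\Psi(Q)+\E a_\xi=s\ln\E_{W\sim\Pi_m}\max_ie^{(2W(h_i)+a_i)/s}.
\]
Bound the right side from below by \eqref{eq:exp}, applied to $h_i/s$ and $a_i/s$. Then change measure to the actual law of $(W,V)$, at price $sk$, and take $i=\xi$.
\end{proof}

\subsection{The Increment Inequality}

Let $\F$ be a finite set of functions with mean zero under $\nu$. Let $f\in\F$ be random and coupled with $X$, and put $v=\E X(f)/N$.

Take $X^\circ\subseteq R$ from Lemma~\ref{lem:embed}. Let $R_t$ be a $6^{-t}$-thinning of $R$, and let $X^\circ_t\subseteq R_t$ be the surviving points of $X^\circ$. Fix $\tau_0>0$, put $m_t=6^{-t}eN$ and $\tau_t=4^{-t}\tau_0$, and define
\[
b_t=\sup_S\Big\{\frac{\E S(f)}{m_t}-\tau_t\,\KL\big((S,R_t)\,\|\,\Pi_{m_t}\otimes\Pi_{m_t}\big)\Big\}.
\]
The supremum is over all random multisets $S$ coupled with $(f,R_t)$ for which the divergence is finite. We have
\begin{equation}\label{eq:b}
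-\tau_0\kappa\le b_0\le b_1\le\cdots,\qquad b_t\le\tau_t\ln\E_{W\sim\Pi_{m_t}}\max_{u\in\F}e^{W(u)/(m_t\tau_t)} .
\end{equation}
The first inequality uses an independent Poisson sample $S$. Monotonicity follows by thinning a competitor, which cannot increase the divergence. The last bound is the Donsker--Varadhan inequality.

\begin{proposition}\label{prop:step}
There is a universal $c\in(0,1)$ such that $b_{t+1}-b_t+\tau_t\kappa\ge c\,(v-b_t)$ for all $t$.
\end{proposition}

\begin{proof}
Write $m=m_t$, $\tau=\tau_t$, $r_0=m\tau$ and $\Delta=b_{t+1}-b_t+\tau\kappa\ge\tau\kappa$. Choose a competitor $S$ for $b_t$, with $\bar v=\E S(f)/m$ and divergence $k$, such that $\bar v-\tau k\ge b_t-\tau\kappa$.

Give each point of $S$ and of $R_t$ an independent uniform color in $\{1,2,3\}$. Let $U^i=(S^i,R^i)$ be the points of color $i$. The triple $(U^1,U^2,U^3)$ has divergence at most $k$ from six independent copies of $\Pi_{m/3}$. In particular, $\MI(U^1;U^2)\le k$ and $\MI(U^1,U^2;U^3)\le k$, and $S^3$ is $(m/3,k)$-regular.

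Let $\alpha\ge1/6$, let $S'$ be coupled with $(f,R^1)$, and put $k'=\KL((S',R^1)\|\Pi_{\alpha m}\otimes\Pi_{m/3})$. Thinning $S'$ by $1/(6\alpha)$ and $R^1$ by $1/2$ produces a competitor for $b_{t+1}$. Therefore
\begin{equation}\label{eq:star}
\frac{\E S'(f)}{\alpha m}-\frac\tau4k'\le\bar v-\tau k+\Delta .
\end{equation}

\medskip\noindent\emph{Step 1: three competitors.}
Let $\Lambda=\min(|f|,f^2/r_0)$. Let $y=(f(z))_{z\in S^1}$, let $\mu$ be its conditional law given $U^1$, and put $d(r)=\E\,\mathrm{RD}_\mu(r)$. We claim that
\begin{equation}\label{eq:three}
r_0(k+\kappa)\lesssim m\Delta,\qquad\E S(\Lambda)\lesssim m\Delta,\qquad\int_0^\infty d(r)\,dr\lesssim m\Delta .
\end{equation}
For the first bound, take $S'=S^1$ and $\alpha=1/3$ in \eqref{eq:star}. This gives $\frac34\tau k\le\Delta$.

For the second, let $\chi$ be $f/r_0$ clipped to $[-1,1]$. Form $S'$ by keeping each $z\in S$ with probability $(1+\chi(z))/2$, and take $\alpha=1/2$. Each coin has divergence at most $\chi^2\le\Lambda/r_0$ from a fair coin. So $k'\le k+\E S(\Lambda)/r_0$, by the chain rule and convexity. Since $f\chi=\Lambda$, \eqref{eq:star} gives $\frac34\E S(\Lambda)\le m\Delta$.

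For the third, condition on $U^1$ and couple uniform signs with $y$ so as to attain $B(\mu)$. Let $S'$ be the points of $S^1$ with a positive sign. The signs are uniform given $U^1$, so $k'\le k$ with $\alpha=1/6$. Then \eqref{eq:star} gives $3\E B(\mu)\le m\Delta$, and (T1) applies.

\medskip\noindent\emph{Step 2: a surrogate at one scale.}
Fix $r>0$ and write $d=d(r)$. We construct a random function $g^{(r)}$ on $\Z$, with finitely many possible values, such that
\begin{equation}\label{eq:scale}
H(g^{(r)})+\E S^3\big(\varphi_r(f-g^{(r)})\big)\lesssim d+k+1 .
\end{equation}

We use the following channel. On input $x\in\mathbb R$, draw $\zeta\sim N(0,1)$, a uniform angle $\vartheta$, and a sign with mean $M_x=\frac12\cos(\zeta x/r+\vartheta)$. Output all three. We have
\[
\E(M_x-M_{x'})^2=\tfrac14\big(1-e^{-(x-x')^2/2r^2}\big)\in\big[\tfrac1{12},\tfrac14\big]\cdot\varphi_r(x-x').
\]
By the $\chi^2$ bound, the divergence between the outputs at $x$ and $x'$ is at most $\varphi_r(x-x')$. By Pinsker's inequality, a random input $x$ and an independent copy $x'$ satisfy
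\begin{equation}\label{eq:pinsker}
\E\varphi_r(x-x')\le48\,\MI(x;\text{output}).
\end{equation}

For $i=1,2$, mark each $z\in S^i$ independently with the output at $f(z)$. Let $O^i$ be the collection of marks. For any coupling $(y,y')$ as in (T1), conditionally on $U^1$,
\[
\MI(y;O^1)\le\MI(y;y')+\MI(y;O^1\mid y')\le\MI(y;y')+\E\sum_j\varphi_r(y_j-y_j').
\]
Hence $\MI(y;O^1\mid U^1)\le d$. The marks depend only on $y$, so given $U^1$ they carry at most $d$ nats about all other variables together. The same holds for color $2$.

Since the channel is memoryless,
\[
\sum_j\MI(y_j;O^1_j\mid O^1_{-j})\le\sum_j\MI(y_j;O^1_j\mid O^1_{<j})=\MI(y;O^1),
\]
again conditionally on $U^1$. Apply \eqref{eq:pinsker} to the posterior law of each $y_j$. We obtain a rule that predicts $f(z)$, for $z\in S^1$, from $z$, the rest of $U^1$ and the marks of the other points, with expected total $\varphi_r$-error at most $48d$. Its predictions lie among the finitely many values taken by $\F$. Define it arbitrarily on inputs that never occur.

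For any $z\in\Z$, let $p^i(z)$ be the output of this rule when the rest of the data is $(U^i,O^i)$. Given $(f,S,R_t)$, a point of $S$ is as likely to have color $3$ as color $1$ or $2$, independently of the other colors and marks. Therefore
\begin{equation}\label{eq:pred}
\E S^3\big(\varphi_r(f-p^i)\big)\le48d,\qquad i=1,2.
\end{equation}

The predictor $p^1$ may depend heavily on $U^1$. We remove this dependence by comparing it with $p^2$. The chain rule gives
\[
\MI(p^1;p^2)\le\MI(U^1;U^2)+2d\le k+2d,\qquad\MI(p^1,p^2;S^3)\le k+2d .
\]
By \eqref{eq:pred} and the lower bound in \eqref{eq:R2}, $m\E\nu(\varphi_r(p^1-p^2))\lesssim d+k$.

Draw $p'$ from the conditional law of $p^2$ given $p^1$, using fresh randomness. Then $(p^1,p')$ has the law of $(p^1,p^2)$, and
\[
\MI(p^1,p';S^3)=\MI(p^1;S^3)\le k+2d,\qquad\MI(p';f,S^3)\le\MI(p';p^1)\le k+2d .
\]
The upper bound in \eqref{eq:R2} gives $\E S^3(\varphi_r(p^1-p'))\lesssim d+k$. By \eqref{eq:pred}, also $\E S^3(\varphi_r(f-p'))\lesssim d+k$. Apply (T2) to $\Xi=(f,S^3)$ and $p'$. Fixing a seed at which entropy plus expected error is at most its average proves \eqref{eq:scale}.

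\medskip\noindent\emph{Step 3: chaining the surrogates.}
Let $r_j=2^{-j}r_0$, $g_0=0$, and $g_j=g^{(r_j)}$ for $j\ge1$. The function $d$ is nonincreasing, $\kappa\ge1$, and $r_0\varphi_{r_0}(f)\le\Lambda$. So \eqref{eq:three} and \eqref{eq:scale} give
\begin{equation}\label{eq:sum}
\sum_{j\ge0}r_j\Big[H(g_j)+\E S^3\big(\varphi_{r_j}(f-g_j)\big)\Big]\lesssim m\Delta .
\end{equation}
Choose $j^*$ with $r_{j^*}\E|S^3|\le m\Delta$. Let $s(z)$ be the first $j<j^*$ with $|g_{j+1}(z)-g_j(z)|>r_j$, or $j^*$ if there is none. Define
\[
g(z)=g_{s(z)}(z)=\sum_{j<j^*}u_j(z),\qquad u_j=(g_{j+1}-g_j)1\{s>j\},\qquad h=f-g .
\]
Then $|u_j|\le r_j$. We claim that, pointwise,
\[
|h|\le10\Lambda+20\sum_{j=1}^{j^*}r_j\varphi_{r_j}(f-g_j)+r_{j^*}.
\]
Consider the first $j\le s$ with $|f-g_j|>r_j/2$.
\begin{itemize}
\item If $j=0$, then $|h|\le|f|+2r_0\le5|f|\le10\Lambda$.
\item If $j\ge1$, then $|h|\le|f-g_{j-1}|+2r_{j-1}\le5r_j$, while $\varphi_{r_j}(f-g_j)\ge1/4$.
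\item If there is no such $j$, then $|h|\le r_s/2=r_{s+1}$. Either $s=j^*$, or $|f-g_{s+1}|>r_{s+1}$.
\end{itemize}
This proves the claim, and so
\begin{equation}\label{eq:res}
\E S^3(|h|)\lesssim m\Delta .
\end{equation}

Next, put $\omega_j=\varphi_{r_j}(g_{j+1}-g_j)\ge u_j^2/r_j^2$ and $E_j=\sum_{i\le j+1}H(g_i)$. Both $u_j$ and $\omega_j$ have entropy at most $E_j$, and $\sum_jr_jE_j\lesssim m\Delta$ by \eqref{eq:sum}. Also
\[
\omega_j\le2\varphi_{r_j}(f-g_j)+2\varphi_{r_{j+1}}(f-g_{j+1}).
\]
Hence \eqref{eq:sum} and the lower bound in \eqref{eq:R2}, applied to $S^3$, give $m\sum_jr_j\E\nu(\omega_j)\lesssim m\Delta$. Now apply \eqref{eq:R1} to each $u_j/r_j$ and sum. For every $(m',k')$-regular $V$ with $m'\le m$, \emph{however it is coupled with $g$}, we obtain
\begin{equation}\label{eq:gen}
|\E[V(g)-m'\nu(g)]|\le O(m\Delta)+2r_0k' .
\end{equation}
Taking $V=S^3$ and using \eqref{eq:res} and \eqref{eq:three},
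\begin{equation}\label{eq:mean}
\E\nu(g)\le\bar v+O(\Delta)\le b_t+O(\Delta).
\end{equation}

\medskip\noindent\emph{Step 4: the surrogate nearly dominates $f$ on $R^3$.}
Let $V$ be a $\frac14$-thinning of $R^3$. Given $R^1$, the divergence of $(S^3,V)$ from $\Pi_{m/3}\otimes\Pi_{m/12}$ is at most $k$ on average. Apply Lemma~\ref{lem:excess} conditionally on $R^1$, with index $(f,g)$ and $s=6r_0$. For each value of $R^1$, choose a multiset $S'$ within $m\Delta$ of the supremum. Let $k''$ be its average conditional divergence from $\Pi_{m/3}$. This is finite because $h$ is bounded and Poisson variables have all exponential moments. By \eqref{eq:three} and \eqref{eq:res},
\begin{equation}\label{eq:gain}
\tfrac14\E R^3(h^+)\le2\E S'(h)-6r_0k''+O(m\Delta).
\end{equation}
The pair $(S',R^1)$ has divergence at most $k+k''$. So \eqref{eq:star}, with $\alpha=1/3$, gives
\[
\E S'(f)\le\E S^3(f)+m\Delta+r_0k''/12 .
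\]
Moreover $S'$ is $(m/3,k'')$-regular. Applying \eqref{eq:gen} to $S'$ and to $S^3$,
\[
\E S'(g)\ge\E S^3(g)-O(m\Delta)-2r_0k'' .
\]
Subtracting and using \eqref{eq:res}, we get $\E S'(h)\le O(m\Delta)+3r_0k''$. Then \eqref{eq:gain} shows that $\E R^3(h^+)\lesssim m\Delta$.

\medskip\noindent\emph{Step 5: conclusion.}
Let $Y\subseteq R^3$ be the points of $X^\circ_t$ with color $3$. It is a $6^{-t-1}$-thinning of $X$. With $m'=m/(6e)$, it is therefore $(m',\kappa)$-regular, and $\E Y(f)=m'v$. By Step 4, \eqref{eq:gen}, \eqref{eq:three} and \eqref{eq:mean},
\[
m'v\le\E Y(g)+\E R^3(h^+)\le m'\E\nu(g)+O(m\Delta)\le m'b_t+O(m\Delta).
\]
Thus $v-b_t\lesssim\Delta$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:rate}}

Let $\F$ consist of the centered functions $f_\theta=(L(\theta)-\ell(\cdot,\theta))/\C(\theta)$. For i.i.d.\ examples, let $\Sigma_j=\sup_{u\in\F}\sum_{i\le j}u(z_i)$, so that $\Sigma_n=n\Gamma$. Put $\eta=\epsilon/5$ and $T=\lceil c^{-1}\ln(1/\eta)\rceil$. Choose $A$ so that $K=\epsilon^{-A}\ge24^T/\eta^2$ for all $\epsilon\le1/2$. Let
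\[
a=(1+\epsilon)\,\I_n^{-1}(K\kappa/N),\qquad B=\{D\in\Z^N:\Gamma(D)>a\}.
\]
We may assume $a<\infty$. By Lemma~\ref{lem:dual}(a), it suffices to prove $\cost(B)\le e^{-\kappa}=\delta/e$.

\medskip\noindent\emph{Finite $\Z$ and $\F$, with $\nu$ of full support.}
Suppose the cost is larger. Take $X\in B$ from Lemma~\ref{lem:dual}(c), and let $f$ maximize $X(f)$. Then $v>a$. Proposition~\ref{prop:step} says that $v-b_{t+1}\le(1-c)(v-b_t)+\tau_t\kappa$. With $b_0\ge-\tau_0\kappa$, iteration gives
\[
(1-\eta)v\le b_T+\tfrac73\tau_0\kappa .
\]
Given $\lambda>0$, choose $\tau_0=24^T/(\lambda eN)$, so that $m_T\tau_T=1/\lambda$. Write $J=J_n(\lambda)\ge0$. The sequence $\E e^{\lambda\Sigma_j}$ is nondecreasing by Jensen's inequality, and it is submultiplicative. So it is at most $e^{(j+n)J}$. Averaging over a Poisson number $j$ of points in \eqref{eq:b},
\[
\lambda b_T\le e^J-1+nJ/m_T .
\]
The assumption on $N$ gives $n\le\eta m_T$ and $24^T\kappa/N\le\eta^2$. If $J\le\eta$, we conclude that
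\[
(1-\eta)v\le\frac{(1+2\eta)J+24^T\kappa/N}\lambda .
\]
If $J>\eta$, use this inequality at the point $\lambda'<\lambda$ where $J_n(\lambda')=\eta$. By convexity,
\[
(1-\eta)v\le(1+3\eta)J_n(\lambda')/\lambda'\le(1+3\eta)J/\lambda .
\]
In both cases $v\le(1+\epsilon)(J+K\kappa/N)/\lambda$. Optimizing over $\lambda$ gives $v\le a$, a contradiction.

\medskip\noindent\emph{The general case.}
Keep the first $j$ functions of $\F$. Replace them by their conditional expectations on a finite partition into cells of positive measure, fine enough that each $L^1$ error is at most $1/j$. By Jensen's inequality, this does not increase $J_n$. Let $B_j$ be the event that one of the new functions has empirical mean above $a$. The finite case gives $\cost(B_j)\le e^{-\kappa}$. Since $B$ is defined by a strict inequality, $\nu^N(B\setminus B_j)\to0$. Subadditivity and Lemma~\ref{lem:dual}(b) finish the proof. \qed

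\subsection{Proofs of the Remaining Results}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Keep the notation above and put $\delta_0=\epsilon/1000$. We have $f_\theta\le n$ and $\P(\Sigma_n>n)\le\delta_0$. We use a stopping argument of Hoffmann-J{\o}rgensen type.

Let $p=\P(\max_{j\le n}\Sigma_j>2n)$. At the first $j$ with $\Sigma_j>2n$, choose a model whose sum exceeds $2n$. By (T4), its sum over the remaining examples is at least $-L(\theta)/\C(\theta)\ge-n$ with conditional probability at least $1/13$. Hence $p\le13\delta_0$.

At that same time $\Sigma_j\le3n$. Restarting there and using subadditivity gives $\P(\max_j\Sigma_j>3ni)\le p^i$ for all $i\ge1$. Therefore
\[
\E e^{\Sigma_n/(3n)}\le e^{1/3}+e\delta_0+\sum_{i\ge1}e^{i+1}p^i\le e^{1/3}(1+110\delta_0).
\]
Taking $\lambda=1/(3n)$ shows that $\I_n^{-1}(s)\le1+0.33\epsilon+3ns$. Apply Theorem~\ref{thm:rate} with $\epsilon/10$. For a large enough exponent in the assumption on $N$, that theorem applies and $3nK\kappa/N\le\epsilon/10$. Finally, $(1+0.1\epsilon)(1+0.43\epsilon)\le1+\epsilon$.
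\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
Let $d=\lfloor n/(6\epsilon)\rfloor$, let $\nu$ be uniform on $[d]\times\{\pm1\}$, and let $\Theta$ contain all classifiers. Every model has $L=1/2$. By the bounded differences inequality, the number of inputs seen exactly twice with opposite labels, divided by $n$, converges in probability to $\frac{6\epsilon}4e^{-6\epsilon}>\epsilon/2$. So \eqref{eq:bound} holds with $\C=(1-\epsilon)/2$, with probability tending to one. Since $(1+\epsilon)\C<1/2$, the conclusion of the theorem fails on every dataset that can be interpolated.

For $N\le d$, draw $N$ inputs without replacement and give them uniform labels. This dataset can always be interpolated. By Maclaurin's inequality, $\E\prod_iq(z_i)\le1$ for every density $q$. So, for any prior, some such dataset satisfies \eqref{eq:mix}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:interp}]
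The first inequality follows from the definitions. For the second, let $n=n(a,\gamma)<\infty$, keep only the models with $L>a$ (if there are none, there is nothing to prove), and set $\C=L$. Then $\Gamma\le1$ always, and $\Gamma\le1-\gamma$ with probability at least $1/2$. With $\lambda=1/n$,
\[
\I_n^{-1}(s)\le1+\ln\tfrac{1+e^{-\gamma}}2+ns\le1-\tfrac38\gamma+ns .
\]
Apply Theorem~\ref{thm:rate} with $\epsilon=\gamma/20$ and $N\ge20Kn\kappa/\gamma$. It certifies a level below $1-\gamma/4$. Hence every model with $L>a$ has $\hat L>\gamma L/4$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:union}]
It suffices that every violating dataset $D$ has a listed model with $\pi_w\prod_iq_w(z_i)>1/\delta$. Indeed, that model violates the displayed inequality, because $\I_w^{-1}(s)\le J_w(1)+s$. Put $\delta'=\delta/(8\beta^3)$.

If $\nu^N(D)\le\delta'(N|\Z|)^{-N}$, mix the empirical measure of $D$ with $\nu$, giving $\nu$ the weight $1/(2N)$. List the resulting density $q$ with weight $\frac12|\Z|^{-N}$. Since $\prod_iq(z_i)\ge\frac12N^{-N}/\nu^N(D)$, this handles $D$. These weights sum to at most $1/2$.

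For any other violating $D$, let $\xi_w=\delta'\prod_iq_w(z_i)$. Then $\xi_w\le\delta'/\nu^N(D)<2^{\beta-1}$, and $\E_\pi\xi_w>1$ under the certifying prior. So $\pi(\xi_w>2^{i-1})\ge2^{-i}/(2\beta)$ for some $0\le i<\beta$. For each $0\le i<\beta$, draw $2^{i+1}\beta^2$ models independently from $\pi$, and give each the weight $2^{-i-2}\beta^{-3}$. These weights sum to $1/2$. A draw at level $i$ with $\xi_w>2^{i-1}$ handles $D$, so $D$ is missed with probability at most $e^{-\beta}<|\Z|^{-N}$. Some outcome of the draws therefore handles every $D$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:dep}]
The hypothesis says that $\E\prod_iq_w(z_i)\le1$ for every $w$. So \eqref{eq:mix} holds with probability at least $1-\delta$, by Markov's inequality.
\end{proof}

\section*{References}
\begingroup\small\parindent0pt\parskip3pt

Audibert, J.-Y. and Bousquet, O. (2007). Combining PAC-Bayesian and generic chaining bounds. \emph{JMLR}, 8.

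Bednorz, W. and Lata\l a, R. (2014). On the boundedness of Bernoulli processes. \emph{Annals of Mathematics}, 180.

Bednorz, W. and Martynek, R. (2022). The suprema of infinitely divisible processes. \emph{Annals of Probability}, 50.

Bednorz, W., Martynek, R., and Meller, R. (2022). The suprema of selector processes with the application to positive infinitely divisible processes. Preprint.

Casado, I., Ortega, L. A., P\'erez, A., and Masegosa, A. R. (2024). PAC-Bayes-Chernoff bounds for unbounded losses. \emph{NeurIPS}.

Catoni, O. (2007). \emph{PAC-Bayesian Supervised Classification}. IMS.

Fang, X. and Wang, T. (2026). A note on a result of Chen Li: the thinning problem via the kernel method. arXiv:2609.18458.

Feige, U. (2006). On sums of independent random variables with unbounded variance and estimating the average degree in a graph. \emph{SIAM Journal on Computing}, 35.

Gastpar, M., Nachum, I., Shafer, J., and Weinberger, T. (2024). Fantastic generalization measures are nowhere to be found. \emph{ICLR}.

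Gunby, B., He, X., and Narayanan, B. (2021). Down-set thresholds. arXiv:2112.08525.

Haussler, D., Kearns, M., Seung, H. S., and Tishby, N. (1996). Rigorous learning curve bounds from statistical mechanics. \emph{Machine Learning}, 25.

Last, G. and Penrose, M. (2017). \emph{Lectures on the Poisson Process}. Cambridge University Press.

Li, C. (2026). On $p$-spread measures. arXiv:2609.08967.

Li, C. T. and El Gamal, A. (2018). Strong functional representation lemma and applications to coding theorems. \emph{IEEE Transactions on Information Theory}, 64.

Liu, J. (2025). Simple and sharp generalization bounds via lifting. arXiv:2508.18682.

Liu, J. and Zadik, I. (2026). A Bayesian proof of the Bernoulli theorem. arXiv:2608.11031.

Masegosa, A. R. and Ortega, L. A. (2025). PAC-Chernoff bounds: understanding generalization in the interpolation regime. \emph{JAIR}, 82:503--562.

Mendelson, S. (2015). Learning without concentration. \emph{Journal of the ACM}, 62.

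Nagarajan, V. and Kolter, J. Z. (2019). Uniform convergence may be unable to explain generalization in deep learning. \emph{NeurIPS}.

Negrea, J., Dziugaite, G. K., and Roy, D. M. (2020). In defense of uniform convergence. \emph{ICML}.

Park, J. and Pham, H. T. (2024). On a conjecture of Talagrand on selector processes and a consequence on positive empirical processes. \emph{Annals of Mathematics}, 199.

Park, J. and Talagrand, M. (2026). AI's solution of Conjecture 9.1. arXiv:2609.33644.

Pham, H. T. (2024). A sharp version of Talagrand's selector process conjecture. arXiv:2412.03540.

Talagrand, M. (2021). \emph{Upper and Lower Bounds for Stochastic Processes}, 2nd edition. Springer.

van Handel, R. (2025). On the subgaussian comparison theorem. arXiv:2512.18588.

Zhang, T. (2006). Information-theoretic upper and lower bounds for statistical estimation. \emph{IEEE Transactions on Information Theory}, 52.

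\endgroup
\end{document}
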